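# Shortest Cyclic Gapped Superstrings over Large Alphabets to Thwart Pattern Matching Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymized trace can be linked to its owner through a short pattern: $l$ values that appear in order with gaps of at most $h$. A model-free defense writes into each trace part of a sequence that contains all patterns, and its cost is governed by the length of that sequence. For fixed $l\ge2$ and $h$, and every sufficiently large alphabet size $r$, we prove that the shortest cyclic sequence containing all patterns has length exactly $r\lceil\frac rh\lceil\frac rh\cdots\lceil\frac rh\rceil\cdots\rceil\rceil$, with $l-1$ ceilings. For such $r$, a cyclic sequence containing each pattern exactly once exists if and only if $h$ divides $r$. We also prove that, for fixed $l\le W$ and all sufficiently large $r$, one cyclic sequence is a de Bruijn sequence for every choice of $l$ positions in a window of length $W$. For large alphabets and long enough traces, the first result determines the least distortion that plants every pattern in every trace, to within $(l-1)h$ samples. The proofs are existential and use Keevash's partite decomposition theorem.

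## I. Introduction

Services built on user data collect long traces of locations, requests and device events. Removing the names from these traces offers little protection when an adversary knows a few things that a user did in close succession, because the adversary can search for that pattern.

Guan, Takbiri, Goeckel, Houmansadr and Pishro-Nik [1] proposed a defense that needs no model of the data. Some samples of each trace are replaced by letters of a *superstring*, a sequence containing all $r^l$ words of length $l$, so that any pattern is shared by many users. Shorter superstrings give stronger guarantees, which led them to de Bruijn sequences. These are shortest when patterns must be contiguous. The adversary of [1], however, accepts gaps of up to $h$, so each position starts $h^{l-1}$ occurrences. The de Bruijn guarantee uses only one of them.

This raises the question that we study: *what is the shortest superstring when gaps are allowed, and can any mechanism do better than writing it?*

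The usual construction does not extend. De Bruijn sequences are obtained by joining cycles at shared substrings of length $l-1$. With gaps, such a join needs a shared substring of length $(l-1)h$, and for $h\ge2$ this already repeats a pattern. We instead join cycles with algebraic switches that cut and reconnect many segments at once.

Our contributions, all for fixed $l\ge 2$, $h$, $W$ and sufficiently large $r$, are as follows.

- We determine the exact length of the shortest cyclic gapped superstring (Theorem 2, Section IV).
- We show that one sequence of length $r^l$ can be de Bruijn for all combs of span at most $W$ (Theorem 3, Section IV). This answers the existence question of Cooper and Graham [4] for every fixed comb over all large alphabets.
- We bound the least distortion of any per-user mechanism, including data-dependent ones, on traces long enough to hold the superstring. The bounds differ by $(l-1)h$ samples if $\epsilon=1$ or $h\mid r$ (Theorem 4, Section IV).
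- We derive these results from a general theorem on which pattern counts a single cyclic word can have (Theorem 1, proved in Section V).

Section VI gives two small examples, and Section VII concludes.

## II. Related Work

Limits of anonymization and obfuscation against statistical matching were obtained in [2] under probabilistic models of the users. The model-free formulation and the use of de Bruijn sequences [3] as noise are due to [1], which gives achievable guarantees but no converse.

Cooper and Graham [4] asked for which index sets, now called combs [5], some cyclic sequence of length $r^l$ shows every word on a translate of the set. They settled combs of size two and treated some arithmetic progressions. Over finite fields they also constructed sequences that omit the zero word.

Sequences in which every unordered pair of letters appears within distance $k$ are called $k$-radius sequences. Asymptotically shortest ones are given in [6], [7], and [7] also considers larger subsets. Our problem concerns ordered words of any fixed length, with repeated letters allowed. Its answer has the form of Schönheim's covering bound [8].

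Our method draws on design theory. Glock, Joos, Kühn and Osthus [12] built universal cycles for subsets by decomposing a hypergraph into cycles and splicing them at shared substrings, which is the step unavailable here. We use Keevash's decomposition theorem [10], [11], and our template adapts his randomized algebraic construction [9]. Octahedra as lattice generators go back to Graver and Jurkat [15]. Correcting a fractional decomposition before an approximate one is an idea from [16], and dyadic rounding is from [17].

## III. System Model, Definitions, and Metrics

We use the setting of [1]. Each user has a trace $\mathbf X\in\mathcal R^m$, where $\mathcal R=\{0,\dots,r-1\}$. Throughout, $l\ge2$ and $h\ge1$ are fixed.

**Definition 1.** An *occurrence* of a word $w_1\cdots w_j$ in a sequence $x$ is a list of positions $t_1,\dots,t_j$ with $x_{t_i}=w_i$ and $1\le t_{i+1}-t_i\le h$. A *pattern* is a word of length $l$. An *$(r,l,h)$-superstring* is a finite or cyclic sequence in which every pattern occurs.

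A cyclic sequence is regarded as periodic, and we count the occurrences that start in one period.

**Obfuscation Mechanism:** A privacy-protection mechanism (PPM) maps each trace $\mathbf X$, separately, to a random $\mathbf Z\in\mathcal R^m$. It may inspect the whole trace and choose which samples to replace. The mechanisms of [1], which select samples independently, are special cases.

**Anonymization Mechanism:** The obfuscated traces are released in random order.

**Adversary Model:** The adversary knows one pattern of the target and keeps the released traces in which it occurs.

**Definition 2.** A PPM gives *model-free $\epsilon$-privacy* if, for every $\mathbf X$, each pattern occurs in $\mathbf Z$ with probability at least $\epsilon$. Its *distortion* is the maximum over $\mathbf X$ of the expected number of changed samples. We write $D^*(\epsilon)$ for the least distortion of such a PPM.

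This is the metric of [1], required for all data and all patterns. Finally, define
$$\nu_l=1,\qquad \nu_j=\Big\lceil\frac rh\,\nu_{j+1}\Big\rceil\quad(1\le j<l),\qquad L=r\nu_1 .$$

## IV. Shortest Superstrings and Privacy Guarantee for Model-Free PPMs

### A. Constructions

Fix $W\ge l$. A *comb* is an $l$-subset of $\{0,\dots,W-1\}$ that contains $0$. Fix some disjoint nonempty families of combs, called *classes*. A *slot* is a translate of a comb from one of the classes.

An *entry* is a pair consisting of a class and a word in $\mathcal R^l$. A slot in a word *reads* the entry formed by its class and its letters. The *spectrum* $\partial x$ of a word $x$ records how many slots read each entry. For finite $x$ we count the slots inside $x$, and for cyclic $x$ those starting in one period. Sets of entries are identified with their indicator vectors, and $\mathbf 1$ is the all-ones vector.

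Fix a finite set $\mathcal A$ of *types*, and split $\mathcal R$ into parts $\mathcal R_\alpha$, $\alpha\in\mathcal A$, each of size $q$ or $q+1$. A *block* is the set of entries with a given class and a given type in each coordinate. A *line* is obtained from a block by fixing all coordinates but one. For a vector $F$ on the entries, $\deg F$ is the largest sum of $|F|$ along a line.

**Definition 3.** A *schedule* is a periodic sequence $\chi:\mathbb Z\to\mathcal A$ such that:

- **(S1)** all pairs of a class and a word in $\mathcal A^l$ are read equally often in a period;
- **(S2)** two distinct slots of the same class that read the same types have different $i$th positions for every $i$.

A cyclic word over $\mathcal R$ is *legal* if the types of any $2W$ consecutive letters appear consecutively in $\chi$.

**Theorem 1.** *Fix the classes, a schedule and a constant $K_0$, and let $q$ be sufficiently large. Suppose that $G\ge\mathbf 1$, that $\deg(G-\mathbf 1)\le K_0$, and that $G$ is an integer combination of spectra of legal cyclic words. Then $G$ is the spectrum of a single cyclic word.*

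The proof occupies Section V. We use the theorem to obtain a cyclic superstring of length $L$, which drives the following mechanism.

**Gapped Superstring-Based Obfuscation:** Rotate the superstring uniformly at random, and add one uniform element of $\mathbb Z_r$ to all its letters. Independently round $\epsilon L$ to a random adjacent integer $n_\epsilon$ with mean $\epsilon L$. Overwrite $n_\epsilon+(l-1)h$ consecutive samples of the trace with the first letters of the resulting periodic sequence.

### B. Analysis

**Lemma 1.** *For every $r$, each letter appears at least $\nu_1$ times in any finite or cyclic $(r,l,h)$-superstring.*

*Proof.* Suppose that all words of length $j+1$ occur at least $\nu_{j+1}$ times. A word $u$ of length $j$ has $r$ extensions by one letter, and each occurrence of $u$ extends in at most $h$ ways. So $u$ occurs at least $\lceil r\nu_{j+1}/h\rceil$ times. Induct downward from $j+1=l$. ∎

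For the upper bound, take $W=(l-1)h+1$ and a single class, consisting of all combs with gaps at most $h$. The spectrum then counts occurrences of patterns. Take $|\mathcal A|=6Wh$ and $q=\lfloor r/|\mathcal A|\rfloor$. Call a word in $\mathcal A^{2W}$ *allowed* if equal types appear in it only at distances divisible by $h$.

**Lemma 2.** *There is a schedule whose substrings of length $2W$ are exactly the allowed words.*

*Proof.* Choose a uniformly random ordered partition of $\mathcal A$ into equal parts $\mathcal A_0,\dots,\mathcal A_{h-1}$. At each $i\in\mathbb Z$, independently place a uniform element of $\mathcal A_{i\bmod h}$. This process is stationary. Its windows of length $2W$ have rational probabilities, which are positive exactly for the allowed words.

Given the partition, a word $\alpha_1\cdots\alpha_l$ can be read from position $0$ only if $\alpha_1\in\mathcal A_0$. In that case exactly one comb can read it, and does so with probability $(h/|\mathcal A|)^l$. Hence all words in $\mathcal A^l$ have the same expected count.

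View each allowed word as an arc from its prefix to its suffix of length $2W-1$. This digraph is strongly connected, since two allowed words can be joined through $2W$ distinct types used by neither. Clear denominators and take an Euler tour. The resulting periodic sequence satisfies (S1). Any $h$ consecutive types in it are distinct, so one position of a slot, its coordinate and the types read determine the other positions. This gives (S2). ∎

Call a list of functions $G_j:\mathcal R^j\to\mathbb Z$, $1\le j\le l$, *consistent* if
$$\sum_{a}G_{j+1}(ua)=\sum_aG_{j+1}(au)=h\,G_j(u)\qquad(1\le j<l,\ u\in\mathcal R^j).$$
The occurrence counts of any cyclic word are consistent.

**Lemma 3.** *If $(G_j)$ is consistent, then $G_l$ is an integer combination of spectra of legal cyclic words.*

*Proof.* For $P=\{1=p_1<\dots<p_j\}\subseteq\{1,\dots,l\}$, let $G_P$ be the marginal of $G_{p_j}$ on the coordinates $P$. Let $G_\emptyset=\sum_aG_1(a)$. Summing out one coordinate of $G_P$ gives a multiple of some $G_{P'}$ with $|P'|=j-1$. We subtract counts of legal words until all the $G_P$ vanish.

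Cyclic words of lengths $4W$ and $4W+1$ with pairwise distinct types are legal. Using them, we make $G_\emptyset=0$.

Suppose that $G_{P'}=0$ whenever $|P'|<j$, and let $|P|=j$. Then $G_P$ sums to zero in each coordinate. It is therefore an integer combination of tensors $\tau=\bigotimes_{i\le j}(\delta_{a_i}-\delta_{a_i'})$, where $\delta_a$ is the unit vector at $a$.

For such a $\tau$, form $2^j$ cyclic words of length $4W$ by putting $a_i$ or $a_i'$ at position $hp_i$. Fill the other positions with fixed letters of distinct types, avoiding the types of all $a_i$ and $a_i'$. These words are legal.

In their alternating sum, the statistic indexed by $P'$ vanishes if $|P'|<j$. If $|P'|=j$, it equals $c(P,P')\tau$. Here $c(P,P')$ counts the lists of $p_j'$ positions, with gaps between $1$ and $h$, whose $p_i'$th member is $hp_i$ for all $i$. We have $c(P,P)=1$, and $c(P,P')=0$ unless $p'_{i+1}-p'_i\ge p_{i+1}-p_i$ for all $i$. So the $G_P$ with $|P|=j$ can be eliminated in increasing order of $p_j$. After the step $j=l$ we have $G_l=0$. ∎

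**Theorem 2.** *For all $l\ge2$ and $h\ge1$ there is $r_0$ such that, for $r\ge r_0$, the shortest cyclic $(r,l,h)$-superstring has length exactly $L$. For these $r$, a cyclic sequence containing every pattern exactly once exists if and only if $h\mid r$.*

*Proof.* Lemma 1 gives the lower bound.

Put $c_i=h\nu_i-r\nu_{i+1}\in\{0,\dots,h-1\}$. For $i\le j$, let $Q_{i,j}$ be the indicator of the words of length $j$ in which every $i+1$ consecutive letters sum to zero modulo $r$. In particular $Q_{j,j}\equiv1$. Define
$$G_j=\nu_j+\sum_{i=1}^{j-1}c_i\,h^{j-1-i}\,Q_{i,j}.$$
Summing out the first or last letter of $Q_{i,j+1}$ gives $Q_{i,j}$. Since $r\nu_{j+1}+c_j=h\nu_j$, the list $(G_j)$ is consistent.

Also $G_l\ge\mathbf 1$. Each line meets the support of $Q_{i,l}$ at most once for $i<l$, so $\deg(G_l-\mathbf 1)\le h^{l-1}$. By Lemmas 2 and 3 and Theorem 1, $G_l$ is the spectrum of a cyclic word. Its length is $h^{1-l}\sum G_l=\sum G_1=L$.

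If $h\mid r$, then all $c_i$ vanish and $G_l=\mathbf 1$. Conversely, if each pattern occurs once, then each word of length $l-1$ occurs $r/h$ times, so $h\mid r$. ∎

Unrolling the cycle shows that, for $r\ge r_0$, the shortest non-cyclic superstring has length between $L$ and $L+(l-1)h$.

An adversary might also know the exact gaps in the target's pattern. The next theorem shows that all gap vectors of bounded span can be covered at no cost over a de Bruijn sequence.

**Theorem 3.** *For all $2\le l\le W$ and all sufficiently large $r$, there is a cyclic sequence $x$ of length $r^l$ with the following property. For every $0\le i_1<\dots<i_l<W$, each word of $\mathcal R^l$ equals $(x_{t+i_1},\dots,x_{t+i_l})$ for exactly one $t$ modulo $r^l$.*

*Proof.* Let every comb be its own class, and use a single type. The constant sequence is a schedule and all cyclic words are legal. By Theorem 1, it suffices to write $\mathbf 1$ as an integer combination of spectra.

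Let $0\in S\subseteq\{0,\dots,W-1\}$ with $|S|\le l$, and let $v\in\mathcal R^S$. Consider the cyclic words of length $4W$ having $v_i$ (sign $+$) or $0$ (sign $-$) at each $i\in S$, and $0$ elsewhere. Let $A(S,v)$ be the alternating sum of their spectra. Only slots containing $S$ contribute to it.

Put $z=\sum_a(\delta_a-\delta_0)$, and let $(0)$ be the cyclic word of length one. Each nonempty subset of a comb is a translate of exactly one $S$. Hence, in every class,
$$r^l\,\partial(0)+\sum_Sr^{\,l-|S|}\sum_vA(S,v)=(r\delta_0+z)^{\otimes l}=\mathbf 1.\qquad∎$$

Equivalently, the $r^l$ windows of length $W$ form a code of minimum distance $W-l+1$, which meets the Singleton bound.

**Theorem 4.** *Let $r\ge r_0(l,h)$ and $m\ge L+(l-1)h$. For $0\le\epsilon\le1$,*
$$\epsilon(r-1)(r/h)^{l-1}\le D^*(\epsilon)\le\epsilon(r-1)\nu_1+(l-1)h .$$
*If $\epsilon=1$ or $h\mid r$, then also $D^*(\epsilon)\ge\epsilon(r-1)\nu_1$.*

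*Proof.* Use the mechanism of Section IV-A. A fixed occurrence of a pattern starts among the first $n_\epsilon$ written letters with probability $\epsilon$, and it is then written in full. Each overwritten sample changes with probability $1-1/r$. This gives the upper bound.

For the lower bounds, take $\mathbf X=0^m$. There are $(r-1)r^{l-1}$ patterns with a nonzero first letter. Each of their occurrences starts at a changed sample, and a sample starts at most $h^{l-1}$ occurrences. Taking expectations gives the first lower bound, which equals the second when $h\mid r$. If $\epsilon=1$, then $\mathbf Z$ is almost surely a superstring, and Lemma 1 applies to each nonzero letter. ∎

In these two cases, therefore, access to the data saves at most $(l-1)h$ samples of worst-case distortion.

## V. Realizing a Spectrum by a Single Cyclic Word

We now prove Theorem 1. We first lay out two cyclic words that carry many switches. We then decompose the unused entries into cyclic words of a large constant length. Finally, we use the switches to merge everything.

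Choose a period $\Lambda\ge6W$ of $\chi$ so large that every substring of $\chi$ of length $2W$ appears within positions $W+1,\dots,\Lambda$. Let $\lambda$ be the count in (S1) for this period. A *$b$-loop* is a cyclic word of length $b\Lambda$ whose $i$th letter has type $\chi(i)$. Write $\bar F$ for the vector of block sums of $F$, so that a $b$-loop $x$ has $\overline{\partial x}=b\lambda\mathbf 1$.

Positions $1,\dots,2W$ of a word form its *port*, and positions $2W+1,\dots,4W$ its *core*. A list of words is *$\eta$-spread* if any $l-1$ positions carry any given letters in at most $\eta q$ of them. Then any $i\le l-1$ positions carry given letters in $O(\eta q^{l-i})$ of them.

We will choose a small $\theta$, then a small $\rho$, then a large $b$, and let $q\to\infty$. In a bound that displays $\theta$, $\rho$ or $1/b$, the implied constant depends only on the data fixed in Theorem 1.

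### A. Tools

We use three published results.

**Partite decomposition** ([10, Theorem 1.7]; also [11, Theorem 2.4]). For each $l$-uniform hypergraph $H$ and each $d_0>0$ there are $c>0$ and $s_0$ such that the following holds for large $q$. Give each vertex $i$ of $H$ a part $V_i$ of size $q$ or $q+1$, and each edge $I$ a set $Y_I\subseteq\prod_{i\in I}V_i$ of density $d_I>d_0$. Assume:

- *Balance:* $Y_I$ and $Y_J$ have the same marginal on $I\cap J$, for all edges $I,J$.
- *Typicality:* take a vertex $i$ and $s'\le s_0$ distinct pairs $(I,f)$, where $I\ni i$ and $f$ is a tuple on $I\setminus\{i\}$. Then the number of $v\in V_i$ extending every $f$ to a member of its $Y_I$ is $(1\pm s'c)|V_i|\prod d_I$.

Then there is a family of tuples in $\prod_iV_i$ whose restrictions to each edge $I$ list $Y_I$ exactly once.

**Pseudorandom matchings** (a case of [13, Theorem 1.2]). Let $\mathcal H$ be a hypergraph of fixed uniformity with $D^{O(1)}$ edges, degrees at most $D$ and codegrees at most $D^{1/2}$, where $D\to\infty$. Take $D^{O(1)}$ nonnegative edge weightings $\omega$ with $\omega(\mathcal H)\ge D^{3/2}\max\omega$. Then some matching has weight $(1+o(1))\omega(\mathcal H)/D$ for all of them.

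**Rounding** [14]. If each element lies in at most $t$ sets of a set system, then any $[0,1]$-valued function can be rounded to a $\{0,1\}$-valued one while changing each set sum by at most $t$.

The next two lemmas package standard probabilistic arguments.

**Lemma 4.** *Let $\xi=(\xi_a)$ be independent variables, and let $u$ be independent of them. Suppose that for each $u$ the value $f(u,\xi)\in[0,1]$ depends on $O(1)$ of the $\xi_a$, and that each $\xi_a$ is among these with probability $O(1/q)$. Then $\mathbb E_uf$ is within $q^{-1/3}$ of its mean, except with probability $\exp(-\Omega(q^{1/3}))$.*

*Proof.* The bounded differences are each $O(1/q)$ and sum to $O(1)$. Apply McDiarmid's inequality. ∎

**Lemma 5.** *For each $K$ there are $\eta_0>0$ and $C$ such that the following holds for $1/q\le\eta\le\eta_0$. Let $e_1,e_2,\dots$ be finitely many random entries, determined by independent variables, each sharing a variable with at most $K$ others. Let $F$ be a set of entries. Suppose that*

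1. *$\sum_i\mathbb P(e_i=e)\le\eta$ for each entry $e$;*
2. *$\mathbb P(e_i\in F)\le\eta$ for each $i$;*
3. *$\mathbb P(e_i=e_j)\le\eta$ whenever $i\ne j$ share a variable.*

*Then in some outcome the $e_i$ are distinct, avoid $F$, and form a set of degree at most $\lceil C\eta q\rceil$.*

*Proof.* Give each $i$ an independent uniform tag from $\lceil C\eta q\rceil$ possibilities. The bad events are that $e_i\in F$, that $e_i=e_j$, and that $e_i,e_j$ lie on a common line and have equal tags. Those involving a given $i$ have total probability at most $(K+2)\eta+(K+2l)/C$. Each bad event is independent of all those that avoid a certain set of at most $2(K+1)$ indices. For small $\eta_0$ and large $C$, the Lovász local lemma applies. ∎

We also need two algebraic lemmas. In a loop, mark a nonempty subset of a slot, and allow two letters of the correct type at each mark. The alternating sum of the resulting spectra is an *octahedron*. Only slots containing all marks contribute, and these lie within $2W-1$ consecutive positions. So every octahedron can be realized in $b$-loops for any $b$, with its marks in positions $W+1,\dots,\Lambda$.

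**Lemma 6.** *If $F$ is an integer (respectively, real) combination of spectra of legal cyclic words and $\bar F=0$, then $F$ is an integer (respectively, real) combination of octahedra.*

*Proof.* Fix a letter $o_\alpha$ of each type. In every slot of a legal word $x$, expand each letter $a$ of type $\alpha$ as $\delta_{o_\alpha}+(\delta_a-\delta_{o_\alpha})$. Group the terms by the set of positions, up to the period of $x$, at which the second summand is taken. Each nonempty set gives an octahedron, by legality. The empty set gives a linear function of $\overline{\partial x}$, and these contributions cancel when $\bar F=0$. ∎

An *array* is a function on a product $\mathcal R_{\alpha_1}\times\dots\times\mathcal R_{\alpha_j}$. Number each $\mathcal R_\alpha$ from $0$, and put
$$\|Y\|=q^j\max|Y|,\qquad \|Y\|_\square=\max_t\Big|\sum_{w\ge t}Y(w)\Big|,$$
where $w\ge t$ is coordinatewise. For a list of arrays, take the maximum. A *marginal map* sends a list of arrays to a list of fixed integer combinations of their marginals, keeping the remaining coordinates in order.

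**Lemma 7.** *For each marginal map $T$ there is $C$, independent of $q$, such that:*

*(a) if $TY=F$ has a real solution, it has one with $\|Y\|\le C\|F\|$;*

*(b) if it has an integer solution, it has one with $\|Y\|_\square\le C\|F\|_\square$.*

*Moreover, (c) on each block there is an additive map $Y\mapsto Y'$ of integer arrays that preserves all proper marginals and satisfies $\deg Y'=O(\|Y\|_\square)$.*

*Proof.* Write $\mathbb R^{\mathcal R_\alpha}=\mathbb Ru_\alpha\oplus Z_\alpha$, where $u_\alpha$ has sum one and $Z_\alpha$ consists of the vectors of sum zero. Expand each array accordingly. Summing out a coordinate deletes a factor $u_\alpha$ and kills a factor in $Z_\alpha$. Thus $T$ is a direct sum of maps $M\otimes\mathrm{Id}$, with one fixed integer matrix $M$ for each sequence of $Z$-factors. Each $M$ has a linear right inverse on its image that sends images of integer vectors to integer vectors.

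For (a), take $u_\alpha$ uniform. The expansion and its inverse are then bounded in $\|\cdot\|$.

For (b), take $u_\alpha=d_0=\delta_0$, and use the basis $d_a=\delta_a-\delta_{a-1}$, $a\ge1$, of $Z_\alpha$. The tensors $d_t=\bigotimes_id_{t_i}$ form a basis of the integer arrays, and the coordinates of $Y$ in it are the sums $\sum_{w\ge t}Y(w)$.

For (c), obtain $d_t'$ from $d_t$ by replacing each factor $\delta_0$ with $\delta_a$, where $a=\sum_it_i\bmod q$. Then $d'_t-d_t$ is a sum of distinct $d_{t'}$, where each $t'$ agrees with $t$ on the support of $t$ and has larger support. Each $t'$ arises from at most $2^l$ vectors $t$. By induction on the support size, $Y$ has integer coordinates $O(\|Y\|_\square)$ in the basis $(d'_t)$.

Define $Y'$ by deleting the terms in which $t$ has no zero coordinate. These terms have zero proper marginals. A line meets the supports of only $O(1)$ of the remaining $d_t'$. Indeed, given the support of $t$, the line determines each $t_i$ in a fixed coordinate up to two choices. If $t$ is nonzero in the free coordinate, then it is zero in some fixed coordinate, and that coordinate reveals $\sum_it_i\bmod q$. ∎

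### B. Switches and the Template

Fix a prime $k>(5W)^l$, and put $s=k^l-1$, which is even. Let $\zeta$ generate $\mathbb F_{k^l}^*$. Choose linear functionals $\phi_1,\dots,\phi_{2W}:\mathbb F_{k^l}\to\mathbb F_k$ such that any $l$ are independent, and such that this remains true when $\phi_i(v)$ is replaced by $\phi_i(\zeta v)$ for all $i>W$. They can be chosen one at a time, since each must avoid fewer than $k$ proper subspaces.

Form a table with rows $j\in\mathbb Z_s$ and with the *symbol* $(i,\phi_i(\zeta^j))$ in column $i$. Distinct rows share at most $l-1$ symbols. A *switch* is obtained by substituting a letter for each symbol. Write row $j$ as $\mathsf L_j\mathsf R_j$, with halves of length $W$.

Suppose that the rows are disjoint segments of some cyclic words. To *turn* the switch, cut every row in the middle and attach $\mathsf R_{j+1}$ after $\mathsf L_j$.

**Lemma 8.** *Turning a switch preserves the total spectrum. If row $0$ lies on one cyclic word and rows $1,\dots,s-1$ lie in this order on another, then turning it merges the two into one.*

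*Proof.* A slot that crosses a cut lies within a row. Both before and after turning, any $l$ columns of the table list each nonzero vector of $\mathbb F_k^l$ once. This proves the first claim.

Let $A_j$ be the arc that starts with $\mathsf R_j$ and runs to the next cut. Since $s$ is even, the new cyclic order of the arcs is $A_0,A_1,A_3,\dots,A_{s-1},A_2,A_4,\dots,A_{s-2}$. ∎

We will have little control over the letters of the loops produced in Section V-C. The next lemma lets us attach a switch to each of them after they have been chosen.

**Lemma 9.** *For each $0<\theta\le1/2$ there is $\rho>0$ such that, for any fixed $s_1$ and all large $q$, there are a set $\mathcal F$ of entries and a family $\mathcal T$ of words of type $\chi(1)\cdots\chi(5W)$ with these properties.*

*(a) For any $s'\le s_1$ distinct lines whose free coordinates have the same type, $\theta^{s'}q+O(q^{2/3})$ letters complete all of them to entries of $\mathcal F$.*

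*(b) The slots of the words of $\mathcal T$ read distinct entries, none in $\mathcal F$, and $\mathcal T$ is $O(\theta)$-spread.*

*(c) Given any $\rho$-spread list of cores of loops, the cores of $\mathcal T$ can be rewritten, preserving the total spectrum of $\mathcal T$, so that each listed core is row $0$ of a switch whose other rows are cores of $\mathcal T$. No word of $\mathcal T$ is used twice.*

We call $\mathcal F$ the *reserve* and $\mathcal T$ the *template*.

*Proof.* **Candidates.** Let $\Gamma$ be the field of characteristic $k$ with $|\Gamma|/k\le q<|\Gamma|$. For each type, choose a surjection $\pi_\alpha:\Gamma\to\mathcal R_\alpha$ whose fibers lie in additive cosets of $\mathbb F_k$. For $1\le i\le5W$, put $g_i=(1,i,\dots,i^{l-1})\in\mathbb F_k^l$. Any $l$ of these vectors are independent.

Choose $\mu_{j,i}\in\Gamma^*$, for $1\le j<s$ and $1\le i\le5W$, with the following property. For each $t$, the ratios $\mu_{j,i}/\mu_{j,t}$ over all $(j,i)$ with $i\ne t$ lie in distinct nontrivial cosets of $\mathbb F_k^*$. A random choice works for large $q$.

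For $z\in\Gamma^l$, the *candidate* $(j,z)$ is the word with letters $\pi_{\chi(i)}(\mu_{j,i}\,g_i\cdot z)$. Any $l$ positions carry given letters in only $O(1)$ candidates.

Independently, activate each candidate and put each entry in $\mathcal F$ with probability $\theta$. Let $\mathcal T$ consist of the active candidates that repeat no entry, read no entry of $\mathcal F$, and share no entry with another active candidate. With high probability, (a) holds by Lemma 4 and (b) holds by Chernoff's bound.

**A random gadget.** Fix a core $\sigma$, and index the columns of the switch table by the core positions. Give each symbol of row $0$ a fixed value in $\Gamma$ that projects to the corresponding letter of $\sigma$. Give all other symbols independent uniform values, and call them *free*. Let $a_{j,t}$ be the value in row $j$ and column $t$.

Let $\beta$ range over $\mathbb F_k$-vectors indexed by the core, and put
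$$B_i=\Big\{\beta:\sum_t\beta_tg_t=g_i\Big\},\qquad \ell(j,i,\beta)=\mu_{j,i}\sum_t\beta_t\,a_{j,t}/\mu_{j,t}\quad(\beta\in B_i).$$
Let $S$ range over the linear right inverses of $\beta\mapsto\sum_t\beta_tg_t$. The word with letters $\pi_{\chi(i)}(\ell(j,i,Sg_i))$ is the candidate $(j,z)$ with
$$z=S^{\top}(a_{j,t}/\mu_{j,t})_t.\tag{1}$$
The *gadget* of $\sigma$ consists of these words for all pairs $(j,S)$. Their number is bounded.

For any $l$ positions, the map $S\mapsto(Sg_i)_i$ is a bijection onto the product of the corresponding sets $B_i$. So, for fixed $j$, permuting each $B_i$ preserves the total spectrum of the words $(j,S)$. Fix $S_0$, and for each core position $i$ exchange $S_0g_i$ with $\delta_i$ in $B_i$. Since $\ell(j,i,\delta_i)=a_{j,i}$, the core of the word $(j,S_0)$ becomes row $j$ of a switch with row $0$ equal to $\sigma$.

It remains to find disjoint gadgets inside $\mathcal T$.

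**A gadget usually repeats no entry.** Call a label $(j,i,\beta)$ *plain* if $i$ is a core position and $\beta=\delta_i$, so that it represents a symbol. We claim that the values of two distinct labels differ by a nonconstant affine function of the free symbols, with two exceptions: both are plain and represent the same symbol, or both are plain and represent symbols of row $0$.

This is clear for two plain labels, so let $(j,i,\beta)$ be non-plain. The relation $\sum_t\beta_tg_t=g_i$ is nontrivial, so $\beta_t\ne0$ for at least $l$ positions $t\ne i$. For one of them $a_{j,t}$ is free, and its coefficient lies in $\mathbb F_k^*\,\mu_{j,i}/\mu_{j,t}$. By the choice of $\mu$, this differs from its coefficient in any label $(j',i',\beta')$ with $(j',i')\neq(j,i)$. If $(j',i')=(j,i)$, then $\beta-\beta'$ has at least $l+1$ nonzero coordinates, and so involves a free symbol. This proves the claim.

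Outside the exceptions, two labels therefore give the same letter with probability at most $k/|\Gamma|$.

Now take two slots in the gadget with the same class and types. If their position sets differ, then by (S2) they differ in every coordinate, and we choose a coordinate where the first does not hold a symbol of row $0$. If their position sets agree, they lie in different words $(j,S)$ and $(j',S')$. We then choose a position with $Sg_i\ne S'g_i$ if $j=j'$, and a position at which rows $j$ and $j'$ share no symbol otherwise. In every case the claim applies. So with probability $1-O(1/q)$ all entries read in the gadget are distinct.

**Disjoint gadgets.** A gadget with distinct entries lies in $\mathcal T$ with probability at least some $3\rho_0(\theta)>0$. This event depends on boundedly many of the independent choices. Each $z$ in (1) is a nonconstant affine function of the free symbols, so each choice is relevant with probability $O(1/q)$. By Lemma 4 and a union bound, with high probability the following holds for every $\sigma$: its random gadget consists of distinct members of $\mathcal T$ with probability at least $\rho_0$. Fix such an outcome in which (a) and (b) also hold.

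Take a $\rho$-spread list of cores. If row $j$ shares $i\le l-1$ symbols with row $0$, then the expected number of gadgets in which row $j$ has a given value in $\Gamma^{2W}$ is
$$O(\rho q^{l-i})\,|\Gamma|^{i-2W}=O(\rho\,|\Gamma|^{l-2W}).$$
The map (1) is a linear surjection $\Gamma^{2W}\to\Gamma^l$, so each candidate is used $O(\rho)$ times in expectation. Conditioning each gadget to consist of distinct members of $\mathcal T$ multiplies this by at most $1/\rho_0$.

Represent each template word by one of its entries. For small $\rho$, Lemma 5 gives disjoint gadgets. ∎

### C. Decomposition into Long Loops

In the next lemma it is essential that $\theta$ does not depend on $b$.

**Lemma 10.** *Let $\theta$ be sufficiently small, let $b\ge2$ be fixed, and let $\mathcal F$ satisfy Lemma 9(a) with $s_1$ large in terms of $\theta$ and $b$. Let $G'\supseteq\mathcal F$ be a set of entries with $\deg(\mathbf 1-G')=O(\theta q)$ that is an integer combination of spectra of $b$-loops. Then, for large $q$, $G'$ is the total spectrum of a family of $b$-loops whose cores are $O(1/b)$-spread.*

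*Proof.* Put $U=G'\setminus\mathcal F$, so that $\deg(\mathbf 1-U)=O(\theta q)$.

**Step 1: a fractional decomposition of $U$.** All line averages of $\mathcal F$ are $\theta+O(q^{-1/3})$. Centering in every coordinate shows that, up to an entrywise error $O(q^{-1/3})$, $\mathcal F$ equals $\theta\mathbf 1$ plus a vector with zero line sums. The latter is a combination of octahedra with $l$ marks. By (S1), $\mathbf 1$ is within $O(1/q)$ of a multiple of the mean spectrum of a uniform loop.

Hence some real combination $U^*$ of loop spectra is entrywise within $O(q^{-1/3})$ of $U$. We have $\overline{U^*}=\kappa\lambda\mathbf 1$ with $\kappa=(1+O(\theta))q^l/\lambda$.

A *link* is a word of type $\chi(1)\cdots\chi(\Lambda+W)$, and its *ends* are its first and last $W$ letters. Let $\partial^\circ$ count the slots starting in its first $\Lambda$ positions, and extend $\partial^\circ$ linearly to functions on links. Call a word *valid* if it reads only entries of $U$. If some letters of a link are fixed and no slot among them reads an entry outside $U$, then a uniform completion is valid with probability $1-O(\theta)$.

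Let $y_0$ be the law of a link with two independent uniform valid ends and a uniform valid completion. It gives each valid link probability $(1+O(\theta))q^{-\Lambda-W}$.

Any law $y$ with the same joint distribution of ends defines a random $b$-loop: choose $b$ independent ends, and fill in between consecutive ones according to $y$. This loop has mean spectrum $b\,\partial^\circ y$. So, by Lemma 6,
$$F=U^*/\kappa-\partial^\circ y_0$$
is a real combination of octahedra. It satisfies $\|F\|=O(\theta)$, and its restriction to the complement of $U$ has norm $O(q^{-1/3})$.

Octahedra can be realized with no mark in an end. By Lemma 7(a), there is therefore a function $z$ on links with $\partial^\circ z=F$, with zero marginal on the pair of ends, and with $\|z\|\le C\|F\|$. Here $C$ does not depend on $\theta$ or $b$.

Restrict $z$ to the valid links. Then, for each pair of valid ends, subtract its mean over the valid links with those ends. Call the result $z'$. The subtracted function has norm $O(\theta)\|F\|$, because $z$ sums to zero over all links with given ends and only an $O(\theta)$ fraction of these is invalid. Likewise, only an $O(\theta)$ fraction of the links reading a given entry of $U$ in a given slot is invalid.

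Hence $F-\partial^\circ z'$ has norm $O(\theta)\|F\|$ on $U$ and equals $F$ elsewhere. It is again a combination of octahedra by Lemma 6, since $z'$ is a combination of differences of links with equal ends, and two such links can be closed into loops by the same second link.

Add $z'$ to $y_0$ and repeat with $F-\partial^\circ z'$. For small $\theta$, the norm at least halves at each step until it is below $q^{-1/4}$. We obtain a probability law $y$ on valid links, with the same distribution of ends, such that
$$y=(1+O(\theta))\,q^{-\Lambda-W}\ \text{ on valid links},\qquad \partial^\circ y=(1+o(1))/\kappa\ \text{ on }U .$$

**Step 2: covering almost all of $U$.** Let $p$ be the law of the $b$-loop defined by $y$, so that $p(x)=O(q^{-b\Lambda})$. The loop reads two given entries with probability $O(q^{-l-1})$. By (S2), the same bound holds for reading one given entry and also repeating some entry.

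Put $D=q^{1/2}$. Retain each loop $x$ without repeated entries independently with probability $D\kappa p(x)/b$. With high probability, the entry sets of the retained loops are distinct and form a hypergraph on $U$ with degrees $(1+o(1))D$ and codegrees at most $\log^2q$. Also, any $l-1$ core positions carry any given letters of the correct types in $\Theta(Dq/b)$ retained loops.

Apply the matching theorem. As weights, use the indicators of these core events and the number of entries on each line. We obtain loops with $O(1/b)$-spread cores that cover, once each, all entries of $U$ except a set of degree $o(q)$.

Let $G''$ be the union of that set and $\mathcal F$. It is still an integer combination of spectra of $b$-loops.

**Step 3: assigning entries to positions.** Let $H$ be the hypergraph on $\mathbb Z_{b\Lambda}$ whose edges are all slots and all $l$-subsets of the core. Each block has $b\lambda$ slots with its class and types, which we call its *places*.

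For each edge $I$ of $H$ that is not a slot, create an extra block with the types of $I$. Its places are $I$ and $b\lambda-1$ dummy places. Add each of its entries to $G''$ independently with probability $\theta$.

Send each entry of $G''$ to an independent uniform place of its block, and let $Y_I$ be the set sent to $I$. Put $d=\theta/(b\lambda)$. By Lemmas 4 and 9(a), we may assume the following.

$(\ast)$ Take $s'\le s_1$ distinct lines with the same free type, and prescribe a place for each. Then $(d^{s'}+o(1))q$ letters complete every line to an entry in its prescribed place.

This implies typicality, because by (S2) distinct pairs $(I,f)$ at the same vertex give distinct lines. Property $(\ast)$ survives changes of degree $o(q)$.

**Step 4: balancing.** For a list of arrays indexed by places, let $\Pi$ add the arrays within each block. Let $T$ list the differences of their marginals on $I\cap J$, for distinct edges $I,J$ of $H$. Both are marginal maps. We have $\Pi Y=G''$, and $\|TY\|=o(q^l)$ by $(\ast)$.

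Expressing the original part of $G''$ as an integer combination of loops gives integer arrays $Y^0$ with $TY^0=0$ and $\Pi Y^0=G''$. In each extra block, a dummy place takes up the difference.

By Lemma 7(a), there is a real $\Delta^1$ with entries $o(1)$ such that $T(Y+\Delta^1)=0$ and $\Pi\Delta^1=0$.

At all but one place of each block, round the positive and negative parts of $\Delta^1$ with respect to all products of dyadic intervals. At the last place, take minus the sum of the others. Each entry lies in $O(\log^lq)$ such products. Each line is one of them, and each set $\{w\ge t\}$ is a disjoint union of $O(\log^lq)$ of them. So the resulting integer arrays $\Delta^2$ satisfy
$$\Pi\Delta^2=0,\qquad\deg\Delta^2=o(q),\qquad\|\Delta^2-\Delta^1\|_\square=O(\log^{2l}q).$$

The system $T\Delta^3=T(\Delta^1-\Delta^2)$, $\Pi\Delta^3=0$ has the integer solution $Y^0-Y-\Delta^2$. By Lemma 7(b) and then (c), it has an integer solution of degree $O(\log^{2l}q)$. Thus $\Delta=\Delta^2+\Delta^3$ satisfies
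$$T(Y+\Delta)=0,\qquad\Pi\Delta=0,\qquad\deg\Delta=o(q).$$

The arrays $Y+\Delta$ need not be sets, so we reproduce only the proper marginals of $\Delta$. Write $\Delta$ without cancellation as a sum of transfers, each moving one copy of a word $w$ from a place $I$ to a place $J$ of the same block.

Let $v$ have the same types as $w$ and differ from it in every coordinate. Let $w^S$ be $w$ with the coordinates in $S$ replaced by those of $v$. The vector $\sum_S(-1)^{|S|}\delta_{w^S}$ has zero proper marginals. So the transfer has the same effect on proper marginals as moving $w^S$ from $I$ to $J$ for all odd $|S|$, and from $J$ to $I$ for all even $|S|>0$.

Choosing $v_1,\dots,v_l$ in turn and applying $(\ast)$ gives $\Omega(q^l)$ words $v$ for which all these entries are currently in the required places. Choose one uniformly for each transfer. Since $\deg\Delta=o(q)$, each entry is used $o(1)$ times in expectation. By Lemma 5, we can make the moved entries distinct and of degree $o(q)$.

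After these moves, the sets $Y_I$ are balanced and typical. The partite decomposition theorem gives $b$-loops whose total spectrum is the original $G''$. Every $l$-subset of the core is an edge of $H$, so their cores are $(d+o(1))$-spread. Together with the loops of Step 2, they prove the lemma. ∎

### D. Proof of Theorem 1

Choose $\theta$ small, and take $\rho$ from Lemma 9. Choose $b$ so large that the cores in Lemma 10 are $\rho$-spread. Then take $\mathcal F$ and $\mathcal T$ from Lemma 9.

**Block sums.** Consider the digraph whose arcs are the substrings of $\chi$ of length $2W$, each running from its prefix to its suffix. The type sequence of a legal cyclic word is a closed walk, and the block sums of its spectrum are a linear function of the arc counts.

The vector $\bar G-\lfloor q^l/\lambda\rfloor\lambda\mathbf 1$ has entries $O(q^{l-1})$ and is the image of an integer circulation. Since the linear map is fixed, it is the image of one with entries $O(q^{l-1})$. Add $O(q^{l-1})$ periods of $\chi$ to make this circulation positive, and take an Euler tour. This gives a legal type sequence $\psi$ of length $O(q^{l-1})$ whose block sums differ from $\bar G$ by an integer multiple of $\lambda\mathbf 1$. It visits every vertex, so we can splice any number of periods of $\chi$ into it.

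**Two initial words.** We lay out a cyclic word $C_0$, whose type sequence is $\psi$ with periods of $\chi$ spliced in, and a loop $C_1$. Each of the following pieces gets its own period, with an empty period on either side.

- In $C_1$, place every word of $\mathcal T$ at the start of a period.
- For each word of $\mathcal T$, take a switch whose row $0$ is the port of that word and whose other symbols are new variables. Place its rows $1,\dots,s-1$ in $C_0$, in order, each at the start of a period, with no other piece between them.
- For each entry of $G-\mathbf 1$, counted with multiplicity, write that entry in a suitable slot of $C_0$.

Add fewer than $b$ further empty periods so that the block sums of $G-\partial C_0-\partial C_1$ are an integer multiple of $b\lambda\mathbf 1$. Put a new variable in each unassigned position, and give all variables independent uniform values of the correct type.

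We apply Lemma 5 to the slots containing a variable. The forbidden set consists of $\mathcal F$ and the entries of $\mathcal T$. It has degree $O(\theta q)$, so condition 2 holds with $\eta=O(\theta)$.

There are $O(\theta q^l)$ slots in all, and the fixed letters of each slot come from a single piece. Since $\mathcal T$ is $O(\theta)$-spread and $\deg(G-\mathbf 1)\le K_0$, only $O(\theta q^{l-i})$ slots with $i<l$ fixed letters can read a given entry. This gives condition 1.

For condition 3, take two distinct slots with the same class and types. They read the same entry with probability at most $1/q$, unless every variable of either one appears in the same coordinate of the other. By (S2), that could happen only if they occupied the same columns of two rows of one switch. But a slot leaving its row contains a variable used in no other position, and two rows share at most $l-1$ symbols. So it does not happen.

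Lemma 5 now fixes the variables so that
$$G'=G-\partial C_0-\partial C_1$$
is a set containing $\mathcal F$, with $\deg(\mathbf 1-G')=O(\theta q)$. Subtracting a multiple of the spectrum of one $b$-loop makes its block sums zero. By Lemma 6, $G'$ is therefore an integer combination of spectra of $b$-loops. By Lemma 10, it is the total spectrum of a family of $b$-loops with $\rho$-spread cores.

**Merging.** Use Lemma 9(c) to rewrite the template cores in $C_1$. Every slot meeting a core lies inside its template word, so $\partial C_1$ is unchanged. Turn all the resulting switches.

This replaces $C_1$ and the $b$-loops by some new cyclic words. Each of them contains an arc of $C_1$, since an arc from a $b$-loop ends with some $\mathsf L_0$ and is followed by $\mathsf R_1$. Each arc of $C_1$ ends in the middle of a template core, and so contains the intact port of that template word.

Choose one port on each new cyclic word, and turn its switch. By Lemma 8, each turn merges that word into the one containing $C_0$. The rows of the other switches on $C_0$ stay intact and in order. We end with one cyclic word. Every operation preserved the total spectrum, so its spectrum is $G$. ∎

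## VI. Numerical Examples

Take $l=h=2$, so that $L=r\lceil r/2\rceil$. For $r=3$, the cyclic sequence $001212$ contains all nine patterns and has length $L=6$. A de Bruijn sequence has length $9$.

For $r=4$, the value $L=8$ is not attained. A superstring of that length would contain each pattern once and each letter twice. Equal letters cannot be adjacent, since $aab$ contains $ab$ twice. So the two copies of each letter are at distance two. This forces a substring $abab$, which again contains $ab$ twice. Hence Theorem 2 does not hold for all $r$.

## VII. Conclusion

For fixed pattern length and gap bound, and all sufficiently large alphabets, we determined the exact length of the shortest cyclic gapped superstring. We also showed that, over large alphabets, one de Bruijn sequence can serve all combs of bounded span. When the trace is long enough to hold it, writing the shortest superstring plants every pattern with worst-case distortion within $(l-1)h$ samples of the optimum.

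The proof gives no useful value of $r_0$ and no efficient construction. The case of a fixed alphabet and growing pattern length is outside its scope.

## References

[1] B. Guan, N. Takbiri, D. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Superstring-based sequence obfuscation to thwart pattern matching attacks," arXiv:2108.12336, 2021.

[2] N. Takbiri, A. Houmansadr, D. Goeckel, and H. Pishro-Nik, "Matching anonymized and obfuscated time series to users' profiles," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[3] N. G. de Bruijn, "A combinatorial problem," *Proc. Kon. Ned. Akad. Wetensch.*, vol. 49, 1946.

[4] J. N. Cooper and R. L. Graham, "Generalized de Bruijn cycles," *Ann. Comb.*, vol. 8, 2004.

[5] A. Alhakim, S. Butler, and R. Graham, "De Bruijn sequences with varying combs," *Integers*, vol. 14A, 2014.

[6] J. W. Jaromczyk, Z. Lonc, and M. Truszczyński, "Constructions of asymptotically shortest $k$-radius sequences," *J. Combin. Theory Ser. A*, vol. 119, 2012.

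[7] S. R. Blackburn, "The existence of $k$-radius sequences," *J. Combin. Theory Ser. A*, vol. 119, 2012.

[8] J. Schönheim, "On coverings," *Pacific J. Math.*, vol. 14, 1964.

[9] P. Keevash, "The existence of designs," arXiv:1401.3665, 2014.

[10] P. Keevash, "The existence of designs II," arXiv:1802.05900, 2018.

[11] P. Keevash, "Coloured and directed designs," in *Building Bridges II*, Springer, 2019; arXiv:1807.05770.

[12] S. Glock, F. Joos, D. Kühn, and D. Osthus, "Euler tours in hypergraphs," *Combinatorica*, vol. 40, 2020.

[13] S. Ehard, S. Glock, and F. Joos, "Pseudorandom hypergraph matchings," *Combin. Probab. Comput.*, vol. 29, 2020.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[15] J. E. Graver and W. B. Jurkat, "The module structure of integral designs," *J. Combin. Theory Ser. A*, vol. 15, 1973.

[16] S. Glock, D. Kühn, A. Lo, and D. Osthus, "The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$," *Mem. Amer. Math. Soc.*, vol. 284, 2023.

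[17] J. Beck, "Balanced two-colorings of finite sets in the square I," *Combinatorica*, vol. 1, 1981.
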